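# Sharp overfitting and oracle bounds for the predictive deviance criterion in semi-supervised classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The criterion $\mathrm{AIC}_{cond}$ of Vandewalle, Biernacki, Celeux and Govaert selects a generative classifier from labeled and unlabeled data. Their parsimony theorem says that, of two nested true models, the smaller has the larger expected criterion. We strengthen it to a bound on the choice actually made. The limiting probability of preferring the larger model is at most $\frac12(8/9)^{\delta/(2\Lambda)}$. Here $\delta>0$ is the increase in predictive deviance, $\Lambda=(1+\rho)/(1-\rho)$, and $\rho$ is the largest fraction of information carried by the labels in the smaller model. The bound holds in every dimension, and neither $1/2$ nor $8/9$ can be lowered. This probability is never zero, and it tends to $1/2$ when the proportion of labels vanishes. For locally misspecified models we find the exact asymptotic bias of the criterion and prove an oracle inequality with the best possible leading constant. The main tool is an eigenvalue inequality for a perturbed difference of two projections.

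**Key-words:** Generative Models, Semi-supervised Classification, Information Criteria, Overfitting Probability, Oracle Inequality, Gaussian Quadratic Forms

## 1 Introduction

A generative classifier models the joint distribution of the predictors $\boldsymbol x$ and the label $z$, so unlabeled observations enter its likelihood directly. Its quality, however, depends only on the fitted distribution of $z$ given $\boldsymbol x$. A criterion which assesses the joint fit, such as AIC [1], need not favor a good classifier.

Two criteria address this difficulty. The Bayesian Entropy Criterion (BEC) of Bouchard and Celeux [3] does not separate nested true models on average. Vandewalle, Biernacki, Celeux and Govaert [15] derived $\mathrm{AIC}_{cond}$ as an asymptotically unbiased estimate of the predictive deviance of a true model. They proved that its expectation favors the smaller of two nested true models.

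Other criteria also allow the loss to differ from the fitted likelihood. These include the generalized criterion of Konishi and Kitagawa [10] and the incomplete-data criteria of Shimodaira and Maeda [14] and Imori and Shimodaira [9]. They too are justified by asymptotic unbiasedness. More is known for AIC itself. Shibata [12] and Woodroofe [16] found the limit law of the selected order, and Shibata [13] proved asymptotic efficiency in regression. We know of no comparable result for $\mathrm{AIC}_{cond}$, whose penalty stays random in the limit and need not increase with the model.

This paper provides such results. The main one, Proposition 2, replaces the inequality between expectations in [15] by a comparison of tails at every threshold, and by an exponential bound on the probability of overfitting. Both have optimal constants. We also go beyond two hypotheses of [15], the existence of a true model and a fixed proportion of labels.

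Section 2 gives the framework and the known results. Section 3 states the new ones. Section 4 solves a Gaussian example, which shows that the constants are optimal, and Section 5 discusses the scope. The remaining proofs are in the appendices.

## 2 Generative models and predictive criteria

### 2.1 Notation and assumptions

The pairs $(\boldsymbol x_i,z_i)$, $1\le i\le n$, are iid, with labels in a finite set. We observe $\mathbf x=(\boldsymbol x_1,\dots,\boldsymbol x_n)$ and $\mathbf z=(z_1,\dots,z_{n_\ell})$. Except in Proposition 3, $\beta_n=n_\ell/n\to\beta\in(0,1]$.

A model $m$ is a family of positive densities $p(\boldsymbol x,z;\theta)$, $\theta\in\Theta^m\subset\mathbb R^{\nu_m}$. The maximum likelihood estimators based on $(\mathbf x,\mathbf z)$ and on $\mathbf x$ are $\hat\theta^m_{\mathbf x,\mathbf z}$ and $\hat\theta^m_{\mathbf x}$. We fix a density $p_0$ and a finite collection $\mathcal M$ of models. Each has an interior parameter $\theta_0^m$ with $p(\cdot\,;\theta_0^m)=p_0$, and satisfies the usual regularity conditions under $p_0$:

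**(R1)** Near $\theta_0^m$, $\log p(\boldsymbol x,z;\theta)$ and $\log p(\boldsymbol x;\theta)$ are twice continuously differentiable, with Hessians bounded by an integrable function. At $\theta_0^m$ their gradients are centered, with covariance matrices $J_c$ and $J$ equal to minus the expected Hessians. The matrix $J$ is positive definite.

**(R2)** $\hat\theta^m_{\mathbf x,\mathbf z}$ and a suitable choice of the maximizer $\hat\theta^m_{\mathbf x}$ converge in probability to $\theta_0^m$.

The criteria use $\hat\theta^m_{\mathbf x}$ only through the maximal likelihood, so label switching is harmless. With $J_\beta=\beta J_c+(1-\beta)J$, put
$$
\kappa(m)=\operatorname{tr}(I-J_\beta^{-1}J),\qquad \rho(m)=\lambda_{\max}(I-J_\beta^{-1}J),\qquad \Lambda(m)=\frac{1+\rho(m)}{1-\rho(m)} .
$$
The number $\rho(m)\in[0,1)$ is the largest fraction of information lost when the labels are discarded, in the sense of [6]. The model $\{p_0\}$ is allowed, with $\nu=\kappa=\rho=0$. We write $m\subset m'$ when $m$ is a smooth submodel of $m'$. We only use that the scores of $m$ at $p_0$ are linear combinations of those of $m'$.

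The data are drawn from
$$
p_n=p_0\,(1+f/\sqrt n),\qquad f\text{ bounded},\quad \mathbb E_{p_0}f=0 .
$$
When $f=0$ the models are true, which is hypothesis (H1) of [15]. Otherwise none of them need contain $p_n$. This is a nonparametric form of the local misspecification used in [5].

The predictive loss of model $m$ is
$$
\mathcal L_{n,m}=2n_\ell\,\mathbb E_{(\boldsymbol x,z)\sim p_n}\big[\log p_n(z|\boldsymbol x)-\log p(z|\boldsymbol x;\hat\theta^m_{\mathbf x,\mathbf z})\big]\ \ge 0 .
$$
Its mean over the training sample is the predictive deviance of [15].

### 2.2 The criteria and their known properties

Let $\mathrm{LR}(m)=2\log p(\mathbf x;\hat\theta^m_{\mathbf x})-2\log p(\mathbf x;\hat\theta^m_{\mathbf x,\mathbf z})$. The two criteria, both to be maximized, are given by
$$
2\,\mathrm{BEC}(m)=2\log p(\mathbf z|\mathbf x;\hat\theta^m_{\mathbf x,\mathbf z})-\mathrm{LR}(m),
$$
$$
\mathrm{AIC}_{cond}(m)=2\log p(\mathbf z|\mathbf x;\hat\theta^m_{\mathbf x,\mathbf z})-2\,\mathrm{LR}(m).
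$$

For a true model, Propositions 1 and 2 of [15] show that $\mathrm{AIC}_{cond}$ estimates its target with a centered error of order $O_p(\sqrt n)$. For true models $m\subset m'$, their Proposition 3 states that
$$
W_n=\mathrm{AIC}_{cond}(m')-\mathrm{AIC}_{cond}(m)
$$
has a negative mean for large $n$. The corresponding mean for BEC tends to zero [3]. Their Proposition 4 concerns a collection with exactly one true model.

The proof of $\mathbb EW_n<0$ in [15] takes $J_\beta-J$ to be positive definite. This fails in linear discriminant analysis, where $p(z|\boldsymbol x)$ has fewer free parameters than $p(\boldsymbol x,z)$. We do not assume it.

## 3 Selection properties of the predictive deviance criterion

We first describe the limit of the criterion. On the centered functions in $L^2(p_0)$, let $G$ be conditional expectation given $\boldsymbol x$. Put $F=I-G$ and $S=G+\sqrt\beta\,F$. Let $s^m=\nabla\log p(\boldsymbol x,z;\theta_0^m)$, and let $P_m$ and $Q_m$ be the orthogonal projections onto
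$$
\mathcal A_m=\operatorname{span}\{Ss^m_j:1\le j\le\nu_m\}\qquad\text{and}\qquad\mathcal B_m=G\mathcal A_m .
$$
We work in the finite-dimensional space $\mathcal H$ spanned by $Gf$, $Ff$ and all the $Gs^m_j$ and $Fs^m_j$. Let $\varepsilon$ be a standard Gaussian vector of $\mathcal H$, and put $\mu=Sf$ and $\xi=\mu+\varepsilon$. The following proposition is proved in Appendix A.

**Proposition 1** *Put $\mathcal C_{n,m}=2\log p_n(\mathbf z|\mathbf x)-\mathrm{AIC}_{cond}(m)$. Jointly over $m\in\mathcal M$, the pairs $(\mathcal L_{n,m},\mathcal C_{n,m})$ converge in distribution to*
$$
\mathcal L_m=\|F(P_m\xi-\mu)\|^2,\qquad \mathcal C_m=\|F(I-P_m)\xi\|^2-\|F\varepsilon\|^2+2\|Q_m(I-P_m)\xi\|^2 .
$$
*With $b(m)=\|F(I-P_m)\mu\|^2$ and $d(m)=\|Q_m(I-P_m)\mu\|^2$,*
$$
\Delta(m):=\mathbb E\mathcal L_m=b(m)+\kappa(m),\qquad \mathbb E\,\mathcal C_m=\Delta(m)+2d(m)\le\Lambda(m)\Delta(m).\tag{1}
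$$

Thus the $O_p(\sqrt n)$ error of [15] comes from a term shared by all models, and the rest is $O_p(1)$. The quantity $\Delta(m)$ is the asymptotic predictive deviance. The criterion overestimates it by exactly $2d(m)$, which vanishes for a true model.

For nested true models, the limit of $W_n$ is a Gaussian quadratic form. A negative mean does not make such a form likely to be negative. For instance, with independent terms and $N$ large, $0.9\chi^2_N/N-\chi^2_1$ is positive with probability about $0.66$. Our main result excludes this behavior for $\mathrm{AIC}_{cond}$. It is proved in Appendix B, except for the last assertion, which is proved in Section 4.

**Proposition 2** *Let $f=0$ and $m\subset m'$. Put $\delta=\kappa(m')-\kappa(m)$ and $\Lambda=\Lambda(m)$. Then $\delta\ge0$, and $W_n$ converges in distribution to a variable $W$ of mean $-\delta$. If $\delta=0$, then $W=0$. If $\delta>0$, then $W$ has a continuous law and, for every $t\ge0$,*
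$$
\mathbb P(W>t)\le e^{-t/(4\Lambda)}\,\mathbb P(W<-t).\tag{2}
$$
*In that case, moreover,*
$$
0<\lim_n\mathbb P\big(\mathrm{AIC}_{cond}(m')>\mathrm{AIC}_{cond}(m)\big)\le\frac12\Big(\frac89\Big)^{\delta/(2\Lambda)},\tag{3}
$$
*whereas $\mathbb P(\mathrm{BEC}(m')>\mathrm{BEC}(m))\to1/2$. None of the constants $4$, $1/2$ and $8/9$ in (2) and (3) can be replaced by a smaller one.*

Integrating (2) over $t$ gives back $\mathbb EW<0$, the limiting form of the theorem of [15]. Inequality (3) shows that $\mathrm{AIC}_{cond}$ overfits strictly less often than BEC whenever overfitting has a predictive cost $\delta$, and that the advantage is exponential in $\delta/\Lambda$. It also shows that the criterion is not consistent, in the usual sense, for any such pair.

Inequality (2) gives a calibration as well. If $m'$ is accepted only when it wins by a margin $4\Lambda\log(1/a)$, the limiting probability of overfitting is at most $a$, however many parameters $m'$ adds.

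Unlabeled data often far outnumber labeled data. The next proposition, proved in Appendix C, covers this regime.

**Proposition 3** *Let $f=0$ and $m\subset m'$, and suppose that $\delta$, computed with $\beta=1$, is positive. Let $n_\ell\to\infty$ and $\beta_n\to0$ at any rate, with (R2) holding along this sequence. Then $W_n/\sqrt{\beta_n}$ converges to a continuous symmetric law. In particular, $\mathbb P(W_n>0)\to1/2$.*

We now turn to arbitrary collections and arbitrary $f$. Let $\hat m$ maximize $\mathrm{AIC}_{cond}$ over $\mathcal M$, and define its asymptotic risk by
$$
\mathcal R=\sup_{K>0}\ \limsup_{n\to\infty}\ \mathbb E\min(\mathcal L_{n,\hat m},K).
$$
The truncation avoids moment assumptions on the estimators. The following proposition is proved in Appendix D.

**Proposition 4** *For every $f$ and every $\eta\in(0,1)$,*
$$
\mathcal R\le\frac{1+\eta}{1-\eta}\,\min_{m\in\mathcal M}\Lambda(m)\Delta(m)+\frac{20\log|\mathcal M|}{\eta(1-\eta)} .\tag{4}
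$$
*Conversely, let $m$ be any model with $\rho(m)>0$, let $0<\Lambda'<\Lambda(m)$ and let $c>0$. For the collection consisting of $m$ and $\{p_0\}$, there is a bounded $f$ such that $\mathcal R>\Lambda'\Delta(m)+c$.*

The factor $\Lambda(m)$ is therefore exact for each model. The proof also shows that it disappears when $\mathrm{LR}(m)$ is replaced by a consistent estimate of $\kappa(m)$, in the manner of [10]. So $\Lambda(m)$ measures what the criterion loses by avoiding information matrices.

## 4 A Gaussian example

### 4.1 Superfluous variables

Let $z$ be uniform on $\{-1,1\}$. Given $z$, let $\boldsymbol x=(x_0,\dots,x_r)\sim\mathcal N(z(\zeta,\theta),I_{r+1})$, where $\zeta>0$ is known. The true value is $\theta=0$. Take $m=\{p_0\}$, so that $\Lambda=1$, and let $\theta$ range over a closed ball centered at $0$ in $m'$. Condition (R1) is immediate, and (R2) follows from compactness and identifiability.

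The scores are $s_j=zx_j$, and $Gs_j=x_j\tanh(\zeta x_0)$. Hence $J_c=I_r$ and $J=j_0I_r$, where $j_0=\mathbb E\tanh^2(\zeta x_0)$. It follows that $\delta=rk$, with
$$
k=\frac{\beta(1-j_0)}{\beta+(1-\beta)j_0}.
$$
As $\zeta$ varies, $k$ takes every value in $(0,1)$.

The planes $\operatorname{span}(Gs_j,Fs_j)$ are mutually orthogonal. In each of them, the matrix (7) of the quadratic form $W$ reads, in a suitable orthonormal basis,
$$
\begin{pmatrix}k&\sqrt{k(1-k)}\\ \sqrt{k(1-k)}&-2k\end{pmatrix}.
$$
Thus $W$ is a sum of $r$ independent copies of $\lambda Z_1^2-\omega Z_2^2$. Here $Z_1,Z_2$ are independent standard normal variables, $\omega-\lambda=k$ and $\lambda\omega=k(1+k)$. For $r=1$, polar coordinates give
$$
\mathbb P(W>0)=\frac1\pi\arccos\sqrt{\frac{k}{4+5k}} .\tag{5}
$$

| $k$ | $\to1$ | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| AIC | 0.157 | 0.157 | 0.157 | 0.157 |
| $\mathrm{AIC}_{cond}$ | 0.392 | 0.411 | 0.452 | 0.484 |
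| BEC | 0.5 | 0.5 | 0.5 | 0.5 |

Table 1: Limiting probability of keeping one superfluous variable.

### 4.2 Optimality of the constants

For $r=1$ and $k\to0$, we have $\delta\to0$ and (5) tends to $1/2$. So the factor $1/2$ in (3) is optimal.

Cramér's theorem [4] states that $\mathbb P(X_1+\dots+X_r>0)^{1/r}\to\inf_{a\ge0}\mathbb Ee^{aX_1}$ for iid continuous variables with negative mean. Here
$$
\mathbb Ee^{aX_1/2}=\big(1+ak-a^2k(1+k)\big)^{-1/2}.
$$
Therefore $\mathbb P(W>0)^{2/\delta}\to\big(1+\frac{k}{4+4k}\big)^{-1/k}$ as $r\to\infty$. This limit tends to $8/9$ as $k\to1$, so $8/9$ is optimal.

Finally, for $r=1$ and $t\to\infty$,
$$
\frac1t\log\frac{\mathbb P(W<-t)}{\mathbb P(W>t)}\to\frac1{2\lambda}-\frac1{2\omega}=\frac1{2(1+k)} .
$$
This tends to $1/4$ as $k\to1$, so the constant $4$ in (2) is optimal.

## 5 Discussion

The parsimony of $\mathrm{AIC}_{cond}$ relative to BEC, observed in the experiments of [15], holds asymptotically for every regular pair of nested true models with $\delta>0$. The advantage is large when overfitting is costly, and it fades as labels become rare. On the other hand, $\Lambda(m)\to1$ as $\beta\to0$, so the leading constant in (4) is then close to one. With a small proportion of labels, the criterion is better suited to prediction than to identifying the smallest true model.

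Our results concern limit laws with fixed dimensions, and misspecification of order $n^{-1/2}$. They do not cover singular models, such as mixtures with redundant components. The invertibility of $J$ cannot simply be dropped. To see this, take binary $\boldsymbol x$ and $z$, all data labeled, and compare independence with the saturated model. Both have $\mathrm{LR}=0$, so $W_n\to\chi^2_1$ and the larger model is chosen with probability tending to one.

## A Proof of Proposition 1

We drop the index $m$ and put $M=(I-P)Q(I-P)$.

**Lemma 1**

*(i) $P$ and $Q$ have rank $\nu$, and $QP=GP$.*

*(ii) $PFP$ and $M$ both have trace $\kappa$ and operator norm $\rho$.*

*(iii) If $Pe=0$, then $\|Qe\|^2\le\frac{\rho}{1-\rho}\|Fe\|^2$.*

*(iv) $F-(I-P)F(I-P)=P-Q+M$.*

### Proof of Lemma 1

The marginal score is $Gs$. For $a=S(v^\top s)$ we thus have $\|a\|^2=v^\top J_\beta v$ and $\|Ga\|^2=v^\top Jv$. So $G$ is a bijection from $\mathcal A$ onto $\mathcal B$. Since $Q=QG$, (i) follows.

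The same formulas show that $PFP=P-PQP$, restricted to $\mathcal A$, has the eigenvalues of $I-J_\beta^{-1}J$. Now $PQP$ on $\mathcal A$ and $QPQ$ on $\mathcal B$ have the same eigenvalues. Also, $Q-QPQ=Q(I-P)Q$ has the same nonzero eigenvalues as $M$. This gives (ii).

For (iii), write $Qe=Ga$ with $a\in\mathcal A$. Then $\|Qe\|^2=\langle e,Ga\rangle=-\langle Fe,Fa\rangle$. By (ii), $\|Fa\|^2\le\frac\rho{1-\rho}\|Ga\|^2$, and the Cauchy–Schwarz inequality concludes.

For (iv), write $F=I-Q-(G-Q)$ and use $(G-Q)P=0$. ∎

### Proof of Proposition 1

Define $\xi_n\in\mathcal H$ by
$$
\langle\xi_n,a\rangle=\frac1{\sqrt n}\sum_{i\le n}Ga(\boldsymbol x_i)+\frac1{\sqrt{n_\ell}}\sum_{i\le n_\ell}Fa(\boldsymbol x_i,z_i).
$$
Under $p_n$ this variable has mean $\langle Ga,f\rangle+\sqrt{\beta_n}\langle Fa,f\rangle\to\langle\mu,a\rangle$, and its variance tends to $\|a\|^2$. Since $p_n\le2p_0$ eventually, Lindeberg's theorem gives $\xi_n\to\xi$ in distribution. The likelihood ratio of $p_n^{\otimes n}$ to $p_0^{\otimes n}$ has second moment at most $e^{\|f\|^2}$. So a term which is $o_p(1)$ under $p_0$ remains so under $p_n$.

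Write $\ell_x(\theta)=\log p(\mathbf x;\theta)$ and $\ell_c(\theta)=\log p(\mathbf z|\mathbf x;\theta)$. Put $\theta=\theta_0+v/\sqrt n$ and $a=S(v^\top s)$. By (R1) and Taylor's formula, uniformly for bounded $v$,
$$
\begin{aligned}
2[\ell_x(\theta)-\ell_x(\theta_0)]&=2\langle\xi_n,Ga\rangle-\|Ga\|^2+o_p(1),\\
2[\ell_c(\theta)-\ell_c(\theta_0)]&=2\langle\xi_n,Fa\rangle-\|Fa\|^2+o_p(1),\\
2n_\ell\,\mathbb E_{p_n}\log\frac{p(z|\boldsymbol x;\theta)}{p_0(z|\boldsymbol x)}&=2\langle\mu,Fa\rangle-\|Fa\|^2+o(1).
\end{aligned}
$$
Using (R2), expand the likelihood equations as in [15, Lemmas 1–3]. Then $\hat\theta_{\mathbf x,\mathbf z}$ corresponds to $a=P\xi_n+o_p(1)$, and $\hat\theta_{\mathbf x}$ to $Ga=Q\xi_n+o_p(1)$. As $GP=QP$,
$$
\begin{aligned}
2[\ell_c(\hat\theta_{\mathbf x,\mathbf z})-\ell_c(\theta_0)]&=\|F\xi_n\|^2-\|F(I-P)\xi_n\|^2+o_p(1),\\
\mathrm{LR}&=\|Q(I-P)\xi_n\|^2+o_p(1).
\end{aligned}\tag{6}
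$$

Since $f$ is bounded, we have, uniformly in $(\boldsymbol x,z)$,
$$
\log\frac{p_n(z|\boldsymbol x)}{p_0(z|\boldsymbol x)}=\frac{Ff}{\sqrt n}-\frac{f^2-(Gf)^2}{2n}+O(n^{-3/2}).
$$
Twice the sum of this over the labeled sample is $\|F\xi_n\|^2-\|F(\xi_n-\mu)\|^2+o_p(1)$. Its mean under $p_n$, multiplied by $2n_\ell$, tends to $\|F\mu\|^2$.

These expansions give the stated limits, jointly because $\xi_n$ is common to all models. By Lemma 1(ii), $\mathbb E\mathcal L=b+\kappa$ and $\mathbb E\,\mathcal C=b-\kappa+2(d+\kappa)$. Lemma 1(iii) gives $b+2d\le\Lambda b$, which completes (1). ∎

## B Proof of Proposition 2

The proof rests on a scalar inequality and an eigenvalue inequality.

**Lemma 2** *Let $0<t<u<1$ and $1/t-1/u=1/\alpha-1$. For every $\sigma>0$,*
$$
\varphi(\sigma):=\frac{u^2(1+t)}{t^2+\sigma}-\frac{t^2(1-u)}{u^2+\sigma}\le u+t+\frac{(1-\alpha)(u^2-t^2)}{\sigma}.
$$

### Proof of Lemma 2

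Put $d=u-t$, $p=tu$, $c=d+p$ and $y=\sigma+d^2+2p$. Then $c=u-t(1-u)\in(0,1)$ and $1-\alpha=d/c$. After division by $u+t$, the claim reads
$$
\frac{cy-p^2}{\sigma y+p^2}\le\frac{c\sigma+d^2}{c\sigma}.
$$
It follows from the identity
$$
\begin{aligned}
&(c\sigma+d^2)(\sigma y+p^2)-c\sigma(cy-p^2)\\
&\quad=c\sigma^3+(cd^2+p^2)\sigma^2-pd(2p+2d^2+pd)\sigma+p^2d^2\\
&\quad=c\sigma(\sigma-pd)^2+\big((p+cd)\sigma-pd\big)^2+(1-c)d^2\sigma(c\sigma+p^2).\qquad∎
\end{aligned}
$$

**Lemma 3** *Let $\Pi$ and $\Gamma$ be orthogonal projections of rank $r$ in $\mathbb R^N$, and $R=I-\Pi$. Let $H$ be symmetric with $0\le H\le\alpha(I-\Gamma)$, where $0<\alpha<1$. Put*
$$
D_0=H-R(H+\Gamma)R .
$$
*Denote its positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its negative eigenvalues by $-\omega_1\le-\omega_2\le\cdots$. Whenever $\lambda_i$ exists, so does $\omega_i$, and*
$$
\frac1{\lambda_i}-\frac1{\omega_i}\ge\frac1\alpha-1 .
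$$

### Proof of Lemma 3

Write $\operatorname{sig}$ for the number of positive eigenvalues minus the number of negative ones. We use Haynsworth's formula [8]: the signature of a symmetric matrix is that of an invertible diagonal block plus that of its Schur complement.

*Step 1: reduction to $r\times r$ matrices.* Choose $N\times r$ matrices $U,V$ with orthonormal columns such that $\Pi=UU^\top$ and $\Gamma=VV^\top$. Note that $HV=0$. Put
$$
h=U^\top HU,\qquad C=U^\top V,\qquad \Sigma=U^\top(H-H^2)U,\qquad B=I-CC^\top-h .
$$
Then $B=U^\top(I-\Gamma-H)U\ge0$ and $(1-\alpha)h\le\Sigma\le h$. Moreover $D_0=XEX^\top$, where
$$
X=(U,\ HU,\ RV),\qquad E=\begin{pmatrix}-h&I&0\\ I&0&0\\0&0&-I\end{pmatrix},\qquad E^{-1}=\begin{pmatrix}0&I&0\\ I&h&0\\0&0&-I\end{pmatrix},
$$
and $\operatorname{sig}E=-r$.

Let $\tau>-1$ be nonzero, with $B+\tau$ invertible. Taking the two Schur complements of $\begin{pmatrix}-\tau I&X\\X^\top&-E^{-1}\end{pmatrix}$ gives
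$$
r+\operatorname{sig}(D_0-\tau)=\operatorname{sgn}(\tau)\big[\operatorname{sig}(X^\top X-\tau E^{-1})-N\big].
$$
The quadratic form of $X^\top X-\tau E^{-1}$ at $(a,v,w)$ is
$$
\|a\|^2+2a^\top(h-\tau)v+v^\top\big((1-\tau)h-\Sigma\big)v-2v^\top hCw+(1+\tau)\|w\|^2-\|Cw\|^2 .
$$
The invertible substitution $a=(1+\tau)y+\tau v+Cw$ turns it into $(1+\tau)\big[\|w+C^\top y\|^2+q(y,v)\big]$, where
$$
q(y,v)=(y+v)^\top h(y+v)+y^\top(B+\tau)y-\frac{v^\top(\tau^2+\Sigma)v}{1+\tau}.
$$
Its signature is therefore $r+\operatorname{sig}q$. Next, in the matrix
$$
\begin{pmatrix}-I&h^{1/2}&h^{1/2}\\h^{1/2}&B+\tau&0\\h^{1/2}&0&-(\tau^2+\Sigma)/(1+\tau)\end{pmatrix},
$$
eliminate either the first block or the last two. This gives $\operatorname{sig}q=\operatorname{sig}(B+\tau)+\operatorname{sig}K_\tau$, with
$$
K_\tau=h^{1/2}\big[(1+\tau)(\tau^2+\Sigma)^{-1}-(B+\tau)^{-1}\big]h^{1/2}-I .
$$
Altogether,
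$$
\operatorname{sig}(D_0-\tau)=-r+\operatorname{sgn}(\tau)\big[r-N+\operatorname{sig}(B+\tau)+\operatorname{sig}K_\tau\big].
$$

*Step 2: comparison of two levels.* Let $0<t<\alpha$, and define $u\in(t,1)$ by $1/t-1/u=1/\alpha-1$. Exclude the finitely many $t$ for which $B-u$, $D_0-t$ or $D_0+u$ is singular. Let $j$ be the number of eigenvalues of $B$ above $u$. Applying Step 1 at $\tau=t$ and $\tau=-u$,
$$
\operatorname{sig}(D_0-t)+\operatorname{sig}(D_0+u)=\operatorname{sig}K_t-\operatorname{sig}K_{-u}-2j .
$$
We show that the right side is at most zero. With $\psi(b)=\frac{u^2}{t+b}+\frac{t^2}{u-b}$,
$$
u^2K_t-t^2K_{-u}=h^{1/2}[\varphi(\Sigma)-\psi(B)]h^{1/2}-(u^2-t^2)I .
$$
The matrices $h$ and $\Sigma$ have the same range, and $(1-\alpha)\Sigma^{-1}\le h^{-1}$ on it. So Lemma 2 gives $h^{1/2}\varphi(\Sigma)h^{1/2}\le(u+t)h+(u^2-t^2)I$, and hence
$$
u^2K_t-t^2K_{-u}\le h^{1/2}[u+t-\psi(B)]h^{1/2}.
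$$
By the Cauchy–Schwarz inequality, $\psi(b)\ge u+t$ for $0\le b<u$. The last matrix is thus bounded above by a positive semidefinite matrix of rank at most $j$. It follows that $\operatorname{sig}K_t\le\operatorname{sig}K_{-u}+2j$, as claimed.

*Step 3: conclusion.* The sum $\operatorname{sig}(D_0-t)+\operatorname{sig}(D_0+u)$ is twice the number of eigenvalues above $t$ minus twice the number below $-u$. So $\lambda_i>t$ implies that $\omega_i$ exists and exceeds $u$. Since $D_0\le H$, we have $\lambda_i\le\alpha$, and we may let $t$ increase to $\lambda_i$. ∎

### Proof of Proposition 2

*The limit.* Primes refer to $m'$, and $\rho=\rho(m)$. Since $\mathcal A\subset\mathcal A'$ and $\mathcal B\subset\mathcal B'$, both $\Pi=P'-P$ and $\Gamma=Q'-Q$ are orthogonal projections. By Lemma 1(i) they have the same rank. By (6) and Lemma 1(iv), $W=\langle\varepsilon,D\varepsilon\rangle$, where
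$$
D=\Pi-\Gamma+M-M',\qquad\operatorname{tr}D=-\delta .\tag{7}
$$
Likewise, $2[\mathrm{BEC}(m')-\mathrm{BEC}(m)]$ converges to $\langle\varepsilon,(\Pi-\Gamma)\varepsilon\rangle$.

We have $\Gamma P=Q'P-QP=GP-GP=0$. Hence $M\Gamma=0$ and $0\le M\le\rho(I-\Gamma)$. With $R=I-\Pi$, the relation $I-P'=R(I-P)$ gives $M'=R(M+\Gamma)R$. Consequently
$$
D=2\big[H-R(H+\Gamma)R\big],\qquad H=\tfrac12(I-\Gamma+M),\qquad 0\le H\le\tfrac{1+\rho}2(I-\Gamma).\tag{8}
$$

Next, $\delta=\operatorname{tr}(\Pi F\Pi)\ge0$. Suppose that $\delta=0$. Every $a$ in the range of $\Pi$ then satisfies $a=Ga\in\mathcal B'$ and $a\perp G\mathcal A$. So $\Pi=\Gamma$, and $D=0$.

From now on $\delta>0$. Then $\Pi\ne\Gamma$, because $F\Gamma=0$. Since $\Pi D\Pi=2\Pi H\Pi\ge\Pi(I-\Gamma)\Pi\neq0$, the matrix $D$ has a positive eigenvalue. Thus $W$ has a continuous law and $\lim\mathbb P(W_n>0)=\mathbb P(W>0)>0$.

*Pairing the eigenvalues.* Let $\lambda_i$ and $-\omega_i$ now be the positive and negative eigenvalues of $D$, ordered as in Lemma 3. Complete the list of the $\lambda_i$ with zeros to the length of the other list. Put $\gamma=1/(2\Lambda)$. We claim that
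$$
\gamma\lambda_i\omega_i\le\omega_i-\lambda_i\le\Lambda .\tag{9}
$$
The first inequality is Lemma 3, applied to (8) with $\alpha=(1+\rho)/2$.

For the second, we use the two-subspace theorem [7]. As $\Pi$ and $\Gamma$ have equal rank, $\mathcal H$ is the orthogonal sum of an invariant subspace on which $\Pi=\Gamma$ and of invariant planes on which both have rank one. Let $O$ be the identity on the former and a rotation by a right angle in each plane. In a plane, $A+O^\top AO=(\operatorname{tr}A)I$ for every symmetric $A$.

The matrix $D_1=\Pi-\Gamma-R\Gamma R$ has trace at least $-1$ in each plane and vanishes on the remaining subspace. Also $D-D_1=M-RMR\ge-\rho I$. Therefore $D+O^\top DO\ge-(1+2\rho)I$. The min-max principle gives $\omega_i\le\lambda_i+1+2\rho\le\lambda_i+\Lambda$, proving (9).

The same rotation satisfies $O^\top(\Pi-\Gamma)O=-(\Pi-\Gamma)\neq0$. The limit law for BEC is thus continuous and symmetric, which proves the assertion about BEC.

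*Exponential tilting.* Write $W=\sum_i(\lambda_iZ_i^2-\omega_i\bar Z_i^2)$ with independent standard normal variables. By (9), $\gamma\lambda_i<1$. The numbers $y_i=\gamma(\omega_i-\lambda_i)/4$ lie in $[0,1/8]$ and sum to $\delta/(8\Lambda)$. By (9) again, and by concavity of the logarithm,
$$
(1-\gamma\lambda_i/2)(1+\gamma\omega_i/2)\ge1+y_i\ge(9/8)^{8y_i}.
$$
Hence
$$
c_0:=\mathbb Ee^{\gamma W/4}=\prod_i\big[(1-\gamma\lambda_i/2)(1+\gamma\omega_i/2)\big]^{-1/2}\le(8/9)^{\delta/(2\Lambda)} .
$$

Let $\tilde{\mathbb P}$ have density $e^{\gamma W/4}/c_0$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, the variable $W$ has the same representation with weights
$$
\tilde\lambda_i=\frac{\lambda_i}{1-\gamma\lambda_i/2},\qquad\tilde\omega_i=\frac{\omega_i}{1+\gamma\omega_i/2}.
$$
The first inequality in (9) says exactly that $\tilde\lambda_i\le\tilde\omega_i$. Exchanging the two lists of weights increases the form pointwise and produces the law of $-W$. So $\tilde{\mathbb P}(W>t)\le\tilde{\mathbb P}(W<-t)$. For $t\ge0$ we obtain
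$$
\mathbb P(W>t)\le c_0e^{-\gamma t/4}\,\tilde{\mathbb P}(W>t)\le c_0e^{-\gamma t/4}\,\tilde{\mathbb P}(W<-t)\le e^{-\gamma t/2}\,\mathbb P(W<-t).
$$
This is (2). Since $\tilde{\mathbb P}(W>0)\le1/2$, the first of these inequalities at $t=0$ gives (3). ∎

## C Proof of Proposition 3

The spaces $\mathcal B$ and $\mathcal B'$ do not depend on $\beta$, and $\xi_n\to\varepsilon$ still holds. Since $J$ is positive definite, $T(Gs)=Fs$, for $s$ in the span of the scores of $m'$, defines a linear map $T$ on $\mathcal B'$.

Consider either model. We have $\nabla\ell_c(\theta_0)=O_p(\sqrt{n_\ell})$, and $\nabla^2\ell_c=O_p(n_\ell)$ uniformly near $\theta_0$. As $\beta_n\to0$, the likelihood equation shows that $\hat v=\sqrt n(\hat\theta_{\mathbf x,\mathbf z}-\theta_0)$ satisfies $G(\hat v^\top s)=Q\xi_n+o_p(1)$. Therefore
$$
\ell_c(\hat\theta_{\mathbf x,\mathbf z})-\ell_c(\theta_0)=\sqrt{\beta_n}\,\langle\xi_n,TQ\xi_n\rangle+o_p(\sqrt{\beta_n}).
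$$

Also $\nabla\ell_x(\hat\theta_{\mathbf x,\mathbf z})=-\nabla\ell_c(\hat\theta_{\mathbf x,\mathbf z})=O_p(\sqrt{n_\ell})$. For some $c>0$ and with probability tending to one, both estimators lie in a fixed ball on which $\nabla^2\ell_x\le-cnI$. On this event,
$$
0\le\mathrm{LR}\le\|\nabla\ell_x(\hat\theta_{\mathbf x,\mathbf z})\|^2/(cn)=O_p(\beta_n).
$$

It follows that $W_n/\sqrt{\beta_n}\to2\langle F\varepsilon,T\Gamma\varepsilon\rangle$. Given $G\varepsilon$, this limit is centered normal with variance $4\|T\Gamma\varepsilon\|^2$. It remains to check that $T\Gamma\ne0$. Otherwise, with $\beta=1$, the range of $\Gamma$ would lie in $\mathcal A'$. It is orthogonal to $\mathcal A$, so we would have $\Pi=\Gamma$ and $\delta=0$, a contradiction. ∎

## D Proof of Proposition 4

*Upper bound.* We combine Proposition 1 with the concentration method of Gaussian model selection [2, 11]. Let $X=\langle\varepsilon,A\varepsilon\rangle+2\langle w,\varepsilon\rangle+\text{const}$, with $A$ symmetric. Diagonalizing $A$ gives, when $2|a|\,\|A\|<1$,
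$$
\log\mathbb Ee^{a(X-\mathbb EX)}\le\frac{a^2(\operatorname{tr}A^2+2\|w\|^2)}{1-2|a|\,\|A\|}.
$$
Fix a model and put $e=(I-P)\mu$.

- For $X=\mathcal L_m$, we have $A=PFP$ and $w=-PFe$. So $\operatorname{tr}A^2\le\kappa$ and $\|w\|^2\le b$.
- For $X=\mathcal C_m$, we have $A=Q-P+M$ and $w=(I-P)(F+2Q)e$. Since $\operatorname{tr}(P-Q)^2=2\kappa$ and $\operatorname{tr}M^2\le\kappa$, we get $\operatorname{tr}A^2\le(1+\sqrt2)^2\kappa\le6\kappa$. Also $\|w\|^2\le b+4d$.

In both cases $\|A\|\le2$ and $\operatorname{tr}A^2+2\|w\|^2\le6\,\mathbb EX$. With $a=\eta/10$, this gives $\log\mathbb Ee^{\pm a(X-\mathbb EX)}\le a\eta\,\mathbb EX$. Put
$$
Y_1=\max_m\big[\mathcal L_m-(1+\eta)\Delta(m)\big],\qquad Y_2=\max_m\big[(1-\eta)\Delta(m)-\mathcal C_m\big].
$$
As $\Delta(m)\le\mathbb E\,\mathcal C_m$, we have $\mathbb Ee^{aY_i}\le|\mathcal M|$ for $i=1,2$. Jensen's inequality gives $\mathbb EY_i\le10\log|\mathcal M|/\eta$.

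Any minimizer $\tilde m$ of $\mathcal C_m$ satisfies
$$
\mathcal L_{\tilde m}\le Y_1+\frac{1+\eta}{1-\eta}\Big(Y_2+\min_m\mathcal C_m\Big).
$$
This inequality is deterministic, and its right side is continuous in $(\mathcal L_m,\mathcal C_m)_m$. It holds equally for $(\mathcal L_{n,m},\mathcal C_{n,m})_m$ and $\hat m$. By Proposition 1, $\mathcal R$ is at most the mean of the right side. Inequality (1) then gives (4).

If $\mathrm{LR}(m)$ is replaced by a consistent estimate of $\kappa(m)$, then $A=Q-P-M$, $w=(I-P)Fe$ and $\mathbb E\,\mathcal C_m=\Delta(m)$. The same bounds yield (4) without the factor $\Lambda(m)$.

*Lower bound.* Let $a\in\mathcal A_m$ be a unit eigenvector of $PFP$ with eigenvalue $\rho$, and put
$$
e=\sqrt{\frac{\rho}{1-\rho}}\,Ga-\sqrt{\frac{1-\rho}{\rho}}\,Fa .
$$
Then $Pe=0$, $\|Fe\|^2=1-\rho$ and $\|Qe\|^2=\rho$. For $\mu_1=e+ya$ with $y\in\mathbb R$, the corresponding values of $b$ and $d$ satisfy $b_1=1-\rho$ and $b_1+2d_1=\Lambda(m)b_1$. As $y$ varies, $\|F\mu_1\|^2$ takes every nonnegative value. So we can arrange that
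$$
\Lambda'b_1<\|F\mu_1\|^2<b_1+2d_1 .
$$
These inequalities persist under small $L^2(p_0)$ perturbations of $\mu_1$. Since $S$ is invertible and bounded functions are dense, we may assume that $\mu_1=Sf_1$ with $f_1$ bounded and centered.

Take $f=\tau f_1$ and $m_0=\{p_0\}$. As $\tau\to\infty$, we have $\mathcal C_{m_0}/\tau^2\to\|F\mu_1\|^2$ and $\mathcal C_m/\tau^2\to b_1+2d_1$ in probability. Hence $\mathbb P(\mathcal C_{m_0}<\mathcal C_m)\to1$. By Proposition 1,
$$
\mathcal R\ge\tau^2\|F\mu_1\|^2\,\mathbb P(\mathcal C_{m_0}<\mathcal C_m),\qquad\Delta(m)=\tau^2b_1+\kappa(m).
$$
Thus $\mathcal R>\Lambda'\Delta(m)+c$ for $\tau$ large enough. ∎
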